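# An Elementary Proof of the Positive Cusum Property of Levin and Leu for Any Number of Populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levin and Leu (2020) deduced the positivity of certain multi-index cumulative sums, which arise in sequential subset selection, from a lemma that they had checked by computer for at most six populations. We prove both the lemma and their theorem for any number of populations. Thus, if the odds parameters are ordered and not all equal, every contributing multi-cusum is strictly positive at every ordered configuration other than the reference configuration. The proof uses induction, counting, and Newton's inequality.

## 1. INTRODUCTION

The Levin-Robbins-Leu procedures sample sequentially from $c$ binomial populations in order to select the best $b$. Levin and Robbins (1981) conjectured a lower bound for the probability of correct selection with elimination when $b=1$, and Leu and Levin (1999) proved it. For general $b$, Levin and Leu (2013) derived the lower bound formula from a key algebraic inequality, $F(a)>0$. That paper explains the statistical setting, which we shall not need.

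Levin and Leu (2020) split $F(a)$ into components and asserted, in their Theorem 3.1, that every contributing cumulative sum (*cusum*) of the components is positive. The key inequality is one instance. Their proof is a differential argument starting from their Lemma 2.1, which asserts positivity at one limiting configuration. They verified that lemma symbolically for $c\le 6$ and treated special cases, including equal odds, but left the general case open. We know of no earlier proof for all $c$.

This article (i) replaces the differential argument by one summation by parts, and (ii) proves the lemma. For the second task we remove populations one at a time, which reduces the problem to a single linear inequality. That inequality is proved by induction on $b$ and a comparison of three populations at a time. No result of the papers above is assumed.

Two of the devices are borrowed. Levin and Leu (2020, equation (3.1)) already sum by parts against the log odds, and we do the same with powers of the odds. Comparing pairs of sets with the same union and intersection is a standard way to prove inequalities for elementary symmetric functions; see, for example, Ruetz and Schnass (2022).

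## 2. DEFINITIONS AND NOTATION

Fix integers $1\le b<c$ and $1\le k\le c-b$, a number $r>0$, and odds parameters $w_1\ge\cdots\ge w_c\ge1$. Put $B=\{1,\dots,b\}$ and $C=\{1,\dots,c\}$. An *ordered configuration* is a vector $a$ with
$$a_1\ge\cdots\ge a_b=r\ge a_{b+1}\ge\cdots\ge a_{c-k}>a_{c-k+1}=\cdots=a_c=0 .$$
The *reference configuration* $a^*$ has its first $b$ components equal to $r$ and the others equal to zero. Thus $a_\alpha\ge a^*_\alpha$ for every $\alpha$.

For $K\subseteq C\setminus B$ with $|K|\le k$, let $\Pi_K$ be the set of orderings $\pi=(\pi(1),\dots,\pi(c-|K|))$ of $C\setminus K$, and write $w_\pi^a=\prod_{\alpha\le c-k}w_{\pi(\alpha)}^{a_\alpha}$. When $|K|=k$, these orderings represent Levin and Leu's coset $\sigma_K\wp_{C\setminus K}$, in which the populations of $K$ receive the $k$ zero exponents. For $(j)=(j_1,\dots,j_{c-k})\in C^{c-k}$, set
$$R_{K,(j)}(a)=\frac{\sum_{\pi\in\Pi_K:\ \pi(\alpha)=j_\alpha\text{ for all }\alpha\le c-k}\ w_\pi^a}{\sum_{\pi\in\Pi_K}w_\pi^{a^*}} .$$
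The *multi-index components* and the *multi-cusums* are
$$F_{(j)}(a)=\sum_{\substack{K\subseteq C\setminus B\\|K|=k}}\bigl\{R_{K,(j)}(a)-R_{\emptyset,(j)}(a)\bigr\},\qquad S_{(h)}(a)=\sum_{(j)\le(h)}F_{(j)}(a),\tag{2.1}$$
where $(h)\in C^{c-k}$ and $(j)\le(h)$ is meant componentwise. Cusums with fewer indices are obtained by setting some of the $h_\alpha$ equal to $c$, and $F(a)=S_{(c,\dots,c)}(a)$.

The subscript $(h)$ is *contributing* if some $(j)\le(h)$ has distinct entries. Otherwise $S_{(h)}$ vanishes identically.

As in Levin and Leu (2020), the argument $a^+$ denotes the limit $a\to a^*$ with $k$ fixed. It amounts to putting $a=a^*$ in (2.1). In particular $S_{(c,\dots,c)}(a^+)=0$, and
$$F_{(j)}(a)=F_{(j)}(a^+)\prod_{\alpha\le c-k}w_{j_\alpha}^{\,a_\alpha-a_\alpha^*}.\tag{2.2}$$

The following is their Lemma 2.1. We prove it for all $c$ in Section 4 and the Appendix.

**Lemma 2.1.** *If $(h)$ is contributing and $(h)\ne(c,\dots,c)$, then $S_{(h)}(a^+)>0$.*

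## 3. MAIN RESULT

**Theorem 3.1.** *Let $(h)$ be contributing and let $a\ne a^*$ be an ordered configuration. If $w_1>w_c$, or if $(h)\ne(c,\dots,c)$, then $S_{(h)}(a)>0$.*

Levin and Leu assume $w_1>w_c$ in the course of their proof, so this contains their theorem. In the one case not covered, (2.2) gives $S_{(h)}(a)=0$.

*Proof.* Let $\phi_\alpha(v)=w_v^{a_\alpha-a^*_\alpha}$ for $v\le h_\alpha$, and let $\phi_\alpha(v)=0$ for $h_\alpha<v\le c+1$. This function is nonincreasing, so $\lambda_\alpha(t)=\phi_\alpha(t)-\phi_\alpha(t+1)\ge0$. Since $\phi_\alpha(v)=\sum_{t=v}^c\lambda_\alpha(t)$, equation (2.2) gives
$$S_{(h)}(a)=\sum_{(j)}F_{(j)}(a^+)\prod_\alpha\phi_\alpha(j_\alpha)=\sum_{(t)\in C^{c-k}}S_{(t)}(a^+)\prod_\alpha\lambda_\alpha(t_\alpha).$$
Every term on the right is nonnegative by Lemma 2.1. Also $\lambda_\alpha(h_\alpha)>0$ for all $\alpha$, so the term $(t)=(h)$ is positive if $(h)\ne(c,\dots,c)$.

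If $(h)=(c,\dots,c)$, choose $\alpha$ with $a_\alpha>a_\alpha^*$ and $v<c$ with $w_v>w_{v+1}$. The subscript with $t_\alpha=v$ and all other entries equal to $c$ is contributing, and its term is positive. Q.E.D.

## 4. PROOF OF LEMMA 2.1

We first state an inequality about the removal of one population. Let $x_1\ge\cdots\ge x_c>0$. Write $x_A=\prod_{v\in A}x_v$, and let $e_t(U)$ be the sum of $x_A$ over the $t$-subsets $A$ of $U$, with $e_0=1$ and $e_{-1}=0$. We use $+$ and $-$ for adding and removing a single element of a set. Put
$$p_v=x_v\,e_{b-1}(C-v),\qquad q_v=e_b(C-v),\qquad \rho_v=p_v/q_v ,$$
so that $p_v+q_v=e_b(C)$.

Given bounds $h_1,\dots,h_{c-1}$, call an ordering $\pi$ of $C-v$ *admissible* if $\pi(\alpha)\le h_\alpha$ for all $\alpha$. Given also an integer $s$, let
$$N_v=\sum_{\pi\text{ an admissible ordering of }C-v}x_{\pi(1)}\cdots x_{\pi(s)} .$$
We need only $s=b$, but allowing $s\ge b$ makes an induction possible.

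**Lemma 4.1.** *Let $0\le b\le s<c$ and $h_1,\dots,h_{c-1}\in\{0,\dots,c\}$. Then*
$$\Delta:=\sum_{l>b}\rho_lN_l-\sum_{i\le b}N_i\ \ge\ 0 .$$
*The inequality is strict if $b\ge1$, $N_c>0$, and $h_\alpha<c$ for some $\alpha$.*

The proof is in the Appendix.

*Proof of Lemma 2.1.* Take $x_v=w_v^r$ and $s=b$, and put $h_\alpha=c$ for $\alpha>c-k$. Let $P_K=\sum_{(j)\le(h)}R_{K,(j)}(a^+)$, and let $\bar P_t$ be the average of $P_K$ over the $t$-subsets $K$ of $C\setminus B$. Then
$$S_{(h)}(a^+)=\binom{c-b}{k}(\bar P_k-\bar P_0).$$
An ordering of $C$ is an ordering of some $C-v$ followed by $v$. Hence, for $l>b$,
$$P_\emptyset=\frac{\sum_vN_v}{b!\,(c-b)!\,e_b(C)},\qquad P_{\{l\}}=\frac{N_l}{b!\,(c-b-1)!\,q_l}.$$
Because $e_b(C)/q_l=1+\rho_l$, it follows that
$$\sum_{l>b}\bigl(P_{\{l\}}-P_\emptyset\bigr)=\frac{\Delta}{b!\,(c-b-1)!\,e_b(C)}\ge0 .\tag{4.1}$$

The same computation applies to $C\setminus K$, relabelled in increasing order, whenever $|K|<k$. It shows that the average of $P_{K+l}$ over $l\notin B\cup K$ is at least $P_K$. Averaging over $K$ gives $\bar P_0\le\bar P_1\le\cdots\le\bar P_k$.

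Since $(h)$ is contributing, some $C-v$ has an admissible ordering. If $v\ne c$, replacing the entry $c$ by $v$ gives an admissible ordering of $C-c$. Thus $N_c>0$. Some $h_\alpha$ is less than $c$, so (4.1) is strict and $\bar P_0<\bar P_1$. Q.E.D.

## APPENDIX: Proof of Lemma 4.1

We use induction on $b$. For $b=0$ we have $\Delta=0$, so let $b\ge1$.

Newton's inequality (Hardy, Littlewood, and Pólya, 1952, Section 2.22) implies that $e_{t-1}(U)e_{t+1}(U)<e_t(U)^2$ for positive variables and $0\le t\le|U|$. For distinct $u,l\in C$, put $E_t=e_t(C-u-l)$. Then $E_{b-1}>0$ and
$$\rho_l=x_l\,\frac{E_{b-1}+x_uE_{b-2}}{E_b+x_uE_{b-1}},$$
so Newton's inequality with $t=b-1$ yields
$$\rho_l>x_lE_{b-2}/E_{b-1}\qquad\text{and}\qquad\rho_lE_b\le x_lE_{b-1}.\tag{A.1}$$

### Case 1: $h_\alpha\le b$ for some $\alpha$

Position $\alpha$ must then hold some $i\in B$. Delete that position and that population, and relabel in increasing order. This leaves an instance of the lemma on $C-i$ with $b-1$ in place of $b$. The number $s$ becomes $s-1$ if $\alpha\le s$ and is unchanged otherwise, so it lies between $b-1$ and $c-2$.

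Mark the quantities of this instance by a superscript $(i)$, and set $N_i^{(i)}=0$. Let $\xi_i=x_i$ if $\alpha\le s$, and $\xi_i=1$ otherwise. Then $N_v=\sum_{i\le h_\alpha}\xi_iN_v^{(i)}$, and therefore
$$\Delta=\sum_{i\le h_\alpha}\xi_i\Bigl\{\Delta^{(i)}+\sum_{l>b}\bigl(\rho_l-\rho_l^{(i)}\bigr)N_l^{(i)}\Bigr\}.$$
By induction $\Delta^{(i)}\ge0$. The first inequality of (A.1), with $u=i$, says that $\rho_l>\rho_l^{(i)}$. Hence $\Delta\ge0$, and $\Delta>0$ if $N_c>0$.

### Case 2: $h_\alpha>b$ for all $\alpha$

Put $\delta=s-b\ge0$. Throughout, $A$ denotes a set of size $s$ and $T$ a set of size $s-1$. For $v\notin A$, let $f(A,v)$ count the admissible orderings of $C-v$ whose first $s$ entries form the set $A$. Thus $N_v=\sum_{A\subseteq C-v}x_Af(A,v)$. In the present case, $f$ is unchanged when the labels in $B$ are permuted.

For $u<v$, replacing the entry $v$ by $u$ maps the admissible orderings of $C-u$ injectively into those of $C-v$. So, for $A$ and $T$ containing neither $u$ nor $v$,
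$$f(A,u)\le f(A,v),\qquad f(T+v,u)\le f(T+u,v).\tag{A.2}$$

**Step 1: Gains and a loss.** For $i\le b<l$, put $U=C-i-l$ and $E_t=e_t(U)$. Define the following sums, which depend on $(i,l)$:
$$Z=\sum_{A\subseteq U}x_Af(A,l),\qquad Y=\sum_{T\subseteq U}x_Tf(T+i,l),$$
$$Z'=\sum_{A\subseteq U}x_Af(A,i),\qquad Y'=\sum_{T\subseteq U}x_Tf(T+l,i).$$
By (A.2), $Z\ge Z'$ and $Y\ge Y'$. We have
$$N_l=Z+x_iY,\quad N_i=Z'+x_lY',\quad q_l=E_b+x_iE_{b-1},\quad q_i=E_b+x_lE_{b-1},$$
and consequently
$$q_iN_l-q_lN_i=q_l(Z-Z')+q_lx_l(Y-Y')-(x_i-x_l)(E_{b-1}Z-E_bY).$$
Since $\sum_vp_v=b\,e_b(C)$, the positive number $D=\sum_{i\le b}q_i$ also equals $\sum_{l>b}p_l$. Multiplying the last display by $\rho_l$ and summing over $i\le b<l$ therefore gives
$$D\Delta=G+H-L,\tag{A.3}$$
where
$$G=\sum_{i,l}p_l(Z-Z'),\qquad H=\sum_{i,l}p_lx_l(Y-Y'),\qquad L=\sum_{i,l}\rho_l(x_i-x_l)(E_{b-1}Z-E_bY).$$
The gains $G$ and $H$ are nonnegative. We shall show that the loss satisfies $L\le\theta G$, where $\theta=1-x_c/x_1<1$.

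To do so we write both as sums over triples $(T,j,l)$, in which $j$ and $l$ are distinct elements outside $B\cup T$ and $n=|B\setminus T|\ge1$. Choose any $i\in B\setminus T$ and define
$$g(T,j,l)=f(T+j,l)-f(T+j,i),$$
$$d(T,j,l)=\max\{0,\ f(T+j,l)-f(T+i,l)\},$$
$$W(T,j,l)=\frac{n}{n+\delta}\,x_Tx_jx_l\,e_{b-1}(C-j-l).$$
These quantities are nonnegative. They do not depend on the choice of $i$, by the invariance of $f$. The weight $W$ is symmetric in $j$ and $l$.

**Step 2: The gain.** A set $A$ with $|B\setminus A|=n\ge1$ has $n+\delta$ elements outside $B$. So it can be written as $T+j$ with $j\notin B$ in $n+\delta$ ways, and it occurs in $G$ with $n$ choices of $i$. Since $p_l\ge x_le_{b-1}(C-j-l)$,
$$G=\sum_{(T,j,l)}\frac n{n+\delta}\,x_Tx_j\,p_l\,g(T,j,l)\ \ge\ \sum_{(T,j,l)}Wg.\tag{A.4}$$

**Step 3: The loss.** Fix $i\le b<l$. Then $E_{b-1}Z$ is the sum of $x_Ax_Vf(A,l)$ over $A,V\subseteq U$ with $|V|=b-1$. Divide each term equally among the elements $j$ of the nonempty set $A\setminus V$, and put $T=A-j$ and $Q=V+j$. Then $|Q|=b$, $x_Ax_V=x_Tx_Q$, and $|A\setminus V|=|Q\setminus T|+\delta$. Hence
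$$E_{b-1}Z=\sum_{\substack{T,Q\subseteq U\\|Q|=b}}\ \sum_{j\in Q\setminus T}\frac{x_Tx_Q}{|Q\setminus T|+\delta}\,f(T+j,l).$$
If $f(T+j,l)$ is replaced by $f(T+i,l)$, the right side becomes at most $E_bY$. The replacement does not change the terms with $j\in B$. Therefore
$$E_{b-1}Z-E_bY\le\sum_{\substack{T,Q\subseteq U\\|Q|=b}}\ \sum_{j\in Q\setminus(T\cup B)}\frac{x_Tx_Q}{|Q\setminus T|+\delta}\,d(T,j,l).$$

Insert this in $L$ and use $0\le x_i-x_l\le\theta x_i$. Now fix $(T,j,l)$ and substitute $Q'=Q-j+i$. This is a $b$-subset of $C-j-l$ containing $i$, with $x_ix_Q=x_jx_{Q'}$ and $|Q'\setminus T|=|Q\setminus T|$.

Each $Q'$ arises from $m=|(Q'\setminus T)\cap B|$ choices of $i$. When $m\ge1$,
$$\frac m{|Q'\setminus T|+\delta}\le\frac m{m+\delta}\le\frac n{n+\delta}.$$
Summing over $Q'$, and then using the second inequality of (A.1) with $u=j$, we obtain
$$L\le\theta\sum_{(T,j,l)}\frac n{n+\delta}\,x_Tx_j\,\rho_l\,e_b(C-j-l)\,d(T,j,l)\ \le\ \theta\sum_{(T,j,l)}Wd.\tag{A.5}$$

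**Step 4: Three populations.** Take a triple with $j<l$, so that $i<j<l$, and abbreviate $f(T+u,v)$ as $[u,v]$. By (A.2),
$$[j,i]\le[i,j]\le[i,l],\qquad[l,i]\le[l,j]\le[j,l],\qquad[j,i]\le[j,l],\qquad[l,i]\le[i,l].$$
Thus $\min\{[j,l],[i,l]\}$ is at least the larger of $[j,i]$ and $[l,i]$, while $\min\{[l,j],[i,j]\}$ is at least the smaller. It follows that
$$(g-d)(T,j,l)+(g-d)(T,l,j)=\min\{[j,l],[i,l]\}+\min\{[l,j],[i,j]\}-[j,i]-[l,i]\ge0 .$$
The symmetry of $W$ now gives $\sum Wd\le\sum Wg$. By (A.4) and (A.5), $L\le\theta G$, and (A.3) becomes
$$D\Delta\ge(1-\theta)G+H\ge0 .$$

**Step 5: Strictness.** Suppose that $N_c>0$ and that the smallest bound $h_\alpha$ is less than $c$. In an admissible ordering of $C-c$, move the entry $1$ to position $\alpha$ by a transposition. The ordering remains admissible because $h_\alpha$ is smallest.

Replacing $1$ by $c$ now makes the ordering inadmissible. So the injection behind (A.2) is not onto for $(u,v)=(1,c)$, which means that $Z>Z'$ or $Y>Y'$ for $(i,l)=(1,c)$. Hence $G>0$ or $H>0$, and $\Delta>0$. Q.E.D.

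## REFERENCES

Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*, 2nd edition, Cambridge: Cambridge University Press.

Leu, C.-S. and Levin, B. (1999). On the Probability of Correct Selection in the Levin-Robbins Sequential Elimination Procedure, *Statistica Sinica* 9: 879–891.

Levin, B. and Leu, C.-S. (2013). On an Inequality That Implies the Lower Bound Formula for the Probability of Correct Selection in the Levin-Robbins-Leu Family of Sequential Binomial Subset Selection Procedures, *Sequential Analysis* 32: 404–427.

Levin, B. and Leu, C.-S. (2020). Positivity of Cumulative Sums for Multi-Index Function Components Explains the Lower Bound Formula in the Levin-Robbins-Leu Family of Sequential Subset Selection Procedures, arXiv:2009.02578.

Levin, B. and Robbins, H. (1981). Selecting the Highest Probability in Binomial or Multinomial Trials, *Proceedings of the National Academy of Sciences USA* 78: 4663–4666.

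Ruetz, S. and Schnass, K. (2022). Bounds for Matrices of Inclusion Probabilities in Rejective Sampling, arXiv:2212.09391.
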